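\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fh}{\widehat f}
\newcommand{\fo}{f^{\circ}}
\newcommand{\sbar}{\bar\sigma}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\bf On the Exact Price of the Scale Parameter\\ in Kernel Cauchy Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel Cauchy ridge regression (KCRR) estimates an $\alpha$-H\"older function of $d$ variables under noise that need not have a mean. Wen, Betken and Koolen proved upper bounds on its risk when the scale $\sigma$ of the Cauchy loss exceeds a threshold. We determine, up to logarithmic factors, the best $L_2$-risk that KCRR can achieve at every scale between $n^{-A}$ and $n^{A}$, for arbitrary fixed $A$. The noise has a symmetric, unimodal, Lipschitz density with tails at least as heavy as Cauchy tails. For $\sigma=n^p$ and tail index $\beta\in[0,1]$, the rate exponent is $2\alpha(1-(2-\beta)p)_+/(2\alpha+d)$ if $p\ge0$. In particular, the known exponent $2\alpha(1-2p)/(2\alpha+d)$ cannot be improved under a logarithmic moment assumption. If $p<0$, the exponent is $2\alpha(1+p)/(2\alpha+d)$ down to $p=-\alpha/(3\alpha+d)$. Below this point it stays at the cube-root value $2\alpha/(3\alpha+d)$. The lower bound uses one fixed regression function and holds simultaneously for all bandwidths in $(0,1]$ and all positive regularization parameters, so no data-driven tuning can avoid it.
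\end{abstract}

\section{Introduction}

When the noise in a regression model is so heavy-tailed that it has no mean, least squares must give way to a loss that limits the influence of large residuals. A popular choice is the Cauchy loss $\sigma^2\log(1+t^2/\sigma^2)$. Its scale $\sigma$ interpolates between two very different criteria: the square loss as $\sigma\to\infty$ and, after renormalization, the singular loss $\log|t|$ as $\sigma\to0$.

\citet{wen} study the \textit{kernel Cauchy ridge regressor} (\textit{KCRR}), which minimizes a clipped and regularized empirical Cauchy risk over a Gaussian \textit{reproducing kernel Hilbert space} (\textit{RKHS}). They assume symmetric unimodal noise with a logarithmic moment, and show that the excess Cauchy risk is equivalent to the $L_2$-risk once $\sigma\ge4M\vee c_1$. Here $M$ is the clipping level and $c_1$ depends on the noise. For an $\alpha$-H\"older regression function and a constant scale, they nearly attain the minimax rate $n^{-2\alpha/(2\alpha+d)}$. When no bound on the regression function is known, they take $\sigma\asymp M=n^p$ and nearly attain $n^{-2\alpha(1-2p)/(2\alpha+d)}$.

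These results leave a question on each side of the threshold. Above it, the factor $1-2p$ might belong to the estimator or only to its analysis. Below it there is no guarantee, although the bound on the excess Cauchy risk improves as $\sigma$ decreases, and although the synthetic experiments of \citet{wen} use $\sigma^2$ between $10^{-8}$ and $10^{-1}$ on standardized data. Minimax lower bounds cannot answer either question, since they do not see the loss. Lower bounds for particular estimators are available for least squares \citep{han} and for Huber networks \citep{fan}, but they concern convex losses.

In this paper, we answer both questions with matching upper and lower bounds. The lower bound is the harder one, because the objective is not convex and the bandwidth and regularization parameter are arbitrary. We first read off a spatial resolution from the RKHS norm of a minimizer. On most cubes of that size, an accurate minimizer is essentially a polynomial of polylogarithmic degree. If the cubes are large, such polynomials cannot follow the regression function. If they are small, then on a fixed fraction of them the noise favors pushing \emph{every} accurate polynomial downwards. This push costs essentially no penalty: when the norm is moderate it reduces the norm, and when the norm is huge it is negligible by comparison. The minimizer is therefore inaccurate on these cubes.

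Our contributions are the following.

\textit{(i)} We identify the rate of optimally tuned KCRR as a function of $\sigma$ and the noise law. The lower bound holds on a single event for all tuning parameters and all global minimizers.

\textit{(ii)} We show that the exponent $2\alpha(1-2p)/(2\alpha+d)$ of \citet{wen} is sharp under their assumptions. For Cauchy noise itself, the correct exponent is $2\alpha(1-p)/(2\alpha+d)$.

\textit{(iii)} We show that the threshold on $\sigma$ is not needed for calibration, but that small scales have a cost. The effective sample size drops to $n\sigma$, until the rate reaches the plateau $n^{-2\alpha/(3\alpha+d)}$.

Section \ref{sec:setting} describes the model and the loss. Section \ref{sec:main} states the main results and compares them with earlier work. Section \ref{sec:error} presents the error analysis, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} concludes.

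\section{Robust Regression: KCRR at an Arbitrary Scale}\label{sec:setting}

We fix the model in Section \ref{sec:model} and the noise conditions in Section \ref{sec:noise}. Section \ref{sec:loss} studies the loss uniformly in its scale, and Section \ref{sec:kcrr} recalls the estimator.

\subsection{Robust Regression}\label{sec:model}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
\[
Y=f^*(X)+\epsilon
\]
and $\epsilon$ is independent of $X$. The law $P_X$ of $X$ has a density on $\X=[0,1]^d$ that is bounded above and away from zero. We write $\|\cdot\|_2$ for the norm of $L_2(P_X)$, and call $\|f-f^*\|_2^2$ the $L_2$-risk of $f$. For $\alpha>0$, the H\"older ball $\mathcal F_\alpha$ consists of the functions on $\R^d$ whose partial derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by one, with those of the top order $(\alpha-\lceil\alpha\rceil+1)$-H\"older with constant one.

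Throughout, $A\ge1$ is a fixed integer and
\[
L:=\log n .
\]
Positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\alpha$, $d$, $A$, the design bounds and the noise law. All statements are for $n$ larger than such a constant.

\subsection{The Noise}\label{sec:noise}

\begin{assumption}[Symmetric Unimodal Noise]\label{ass:noise}
The noise has a Lipschitz density $p_\epsilon$ that is even and nonincreasing on $[0,\infty)$.
\end{assumption}

\begin{assumption}[Heavy Tails]\label{ass:tail}
We have $p_\epsilon(t)\ge c/(1+t^2)$ for all $t\in\R$.
\end{assumption}

Assumption \ref{ass:noise} is always in force, and no moment is required. Assumption \ref{ass:tail} is used only for $\sigma>1$. Accordingly, we set $\Sigma_n:=[n^{-A},n^A]$ if it holds, and $\Sigma_n:=[n^{-A},1]$ otherwise. Our results for small scales thus also cover Gaussian, Laplace and Student noise.

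\begin{example}\label{ex:noise}
Say that the noise has tail index $\beta$ if $p_\epsilon(t)=t^{-1-\beta+o(1)}$ as $t\to\infty$. Both assumptions hold for Cauchy noise ($\beta=1$), for symmetric Pareto noise with shape $\zeta\ge1$ ($\beta=1/\zeta$), and for
\begin{equation}\label{eq:lognoise}
p_\epsilon(t)\propto\frac1{(e+|t|)\log^3(e+|t|)}\qquad(\beta=0).
\end{equation}
These densities decrease strictly in $|t|$ and have $\E\log(1+\epsilon^2)<\infty$. Hence they satisfy all the noise assumptions of \citet{wen}.
\end{example}

\subsection{The Cauchy Loss Function}\label{sec:loss}

The prefactor $\sigma^2$ makes all Cauchy risks tend to zero with $\sigma$, which obscures comparisons between scales. We therefore put $\sbar:=\sigma\vee1$ and work with
\[
\ell(z)=\ell_\sigma(z):=\sbar^2\log(\sigma^2+z^2),\qquad
\psi:=\ell',\qquad G(u):=\E[\ell(\epsilon+u)-\ell(\epsilon)].
\]
Direct differentiation gives
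\begin{equation}\label{eq:psi}
|\psi|\le\sigma\vee\sigma^{-1},\qquad
|\psi'(z)|\le\frac{2\sbar^2}{\sigma^2+z^2},\qquad
|\psi(z)|\ge|z|\ \text{ for }|z|\le\sbar .
\end{equation}
For $\sigma>1$ let $V(\sigma):=\E\psi(\epsilon)^2$. Then
\begin{equation}\label{eq:V}
\tfrac14\sigma^2\,\mathbb P(\sigma/2\le|\epsilon|\le\sigma)\le V(\sigma)\le4\,\E\min\{\epsilon^2,\sigma^4/\epsilon^2\}.
\end{equation}
Thus $V(\sigma)\gtrsim\sigma$ under Assumption \ref{ass:tail}, and $V(\sigma)=\sigma^{2-\beta+o(1)}$ for tail index $\beta\in[0,1]$.

The first lemma gives calibration at every scale.

\begin{lemma}[Calibration]\label{lem:cal}
For all $\sigma>0$ and $|u|\le3\sbar$, we have $G(u)\gtrsim u^2$. If $\sigma\ge n^{-A}$, then $G'$ is $CL$-Lipschitz and $0\le G(u)\lesssim Lu^2$ for all $u$.
\end{lemma}

What changes at small scales is the variance of the increments. Put $v(u):=u^2/(\sigma\vee u)$ for $u>0$. Note that $v(u)/u$ is nondecreasing and $v(u)/u^2$ is nonincreasing.

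\begin{lemma}[Increments]\label{lem:inc}
Let $n^{-A}\le\sigma\le1$.
\begin{itemize}
\item[(a)] If $u=|a-b|\in(0,3]$, then $|\ell(a)-\ell(b)|\lesssim Lv(u)/u$ and $\E(\ell(\epsilon+a)-\ell(\epsilon+b))^2\lesssim v(u)$.
\item[(b)] If $0<u\le L^{-2}$, then $\operatorname{Var}(\ell(\epsilon+u)-\ell(\epsilon))\gtrsim v(u)$.
\end{itemize}
\end{lemma}

For $u>\sigma$, the variance is linear in $u$, as for Brownian motion, while the mean is essentially quadratic. The variance bound with exponent one in \citet[Lemma 4.2]{wen} therefore cannot hold uniformly for $\ell_\sigma$ as $\sigma\to0$. The exponent that survives is $1/2$.

\subsection{Kernel Cauchy Ridge Regression}\label{sec:kcrr}

Let $H$ be the RKHS of $k_\gamma(x,x')=\exp(-|x-x'|^2/\gamma^2)$, with $\gamma\in(0,1]$, and let $[f]_M:=(-M)\vee(f\wedge M)$. For $\lambda>0$, the KCRR of \citet{wen} is $[\fh]_M$, where $\fh$ is any minimizer over $H$ of
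\begin{equation}\label{eq:kcrr}
\lambda\|f\|_H^2+\frac{\sigma^2}n\sum_{i=1}^n\log\Bigl(1+\frac{(Y_i-[f]_M(X_i))^2}{\sigma^2}\Bigr).
\end{equation}
Minimizers exist, and each lies in the span of the functions $k_\gamma(\cdot,X_i)$. The loss in \eqref{eq:kcrr} is $\sigma$-Lipschitz, so comparison with $f=0$ gives
\begin{equation}\label{eq:pen}
\lambda\|\fh\|_H^2\le\sigma M .
\end{equation}
Equivalently, with $\mu:=\lambda/(\sigma\wedge1)^2$, the function $\fh$ minimizes
\begin{equation}\label{eq:obj}
n\mu\|f\|_H^2+\sum_{i=1}^n\ell\bigl(Y_i-[f]_M(X_i)\bigr).
\end{equation}

\section{Main Results and Statements}\label{sec:main}

Define $\delta_n(\sigma)\in(0,1]$ by
\begin{equation}\label{eq:delta}
\delta_n(\sigma)^2:=
\begin{cases}
(n\sigma)^{-\frac{2\alpha}{2\alpha+d}}\wedge n^{-\frac{2\alpha}{3\alpha+d}},&\sigma\le1,\\[1mm]
(V(\sigma)/n)^{\frac{2\alpha}{2\alpha+d}}\wedge1,&\sigma>1.
\end{cases}
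\end{equation}
Sections \ref{sec:lower} and \ref{sec:upper} show that this is the $L_2$-risk of optimally tuned KCRR, up to powers of $L$. Section \ref{sec:phase} derives the consequences, and Section \ref{sec:compare} discusses related results.

\subsection{A Lower Bound for Every Tuning}\label{sec:lower}

Our example is the lacunary series
\[
\fo(x):=b_0\Bigl(3+\sum_{j\ge1}j^{-2}2^{-j\alpha}\cos(2^j\pi x_1)\Bigr).
\]
The H\"older norms of $2^{-j\alpha}\cos(2^j\pi x_1)$ are bounded in $j$. We can therefore fix $b_0>0$ so that $\fo\in\mathcal F_\alpha$ and $b_0\le\fo\le1/2$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $f^*=\fo$. With probability at least $1-1/n$, the following holds simultaneously for all $\sigma\in\Sigma_n$, $\lambda>0$, $\gamma\in(0,1]$ and $M\in[1,n^A]$: every minimizer of \eqref{eq:kcrr} satisfies
\[
\|[\fh]_M-f^*\|_2^2\ge L^{-C}\delta_n(\sigma)^2 .
\]
\end{theorem}

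Neither the regression function nor the noise depends on $n$. The theorem covers cross-validation, and even an oracle that tunes with knowledge of $f^*$. It also covers exponentially small $\lambda$, where the bandwidth no longer describes the resolution of the estimator.

\subsection{A Matching Upper Bound}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $f^*\in\mathcal F_\alpha$, $\sigma\in\Sigma_n$ and $2\le M\le2\sbar$, and suppose that $\delta_n(\sigma)<1$. Choose
\[
\gamma=\delta_n(\sigma)^{1/\alpha},\qquad\lambda=(\sigma\wedge1)^2\gamma^{2\alpha+d}.
\]
Then, with probability at least $1-1/n$, every minimizer of \eqref{eq:kcrr} satisfies
\[
\|[\fh]_M-f^*\|_2^2\le L^{C}\delta_n(\sigma)^2 .
\]
\end{theorem}

If $\delta_n(\sigma)=1$, the same bound holds trivially with $M=2$. For large scales, the range of $M$ includes the choice $M=\sigma/4$ of \citet{wen}.

\subsection{Convergence Rates as a Function of the Scale}\label{sec:phase}

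Substituting $\sigma\asymp n^p$ into the two theorems, with $A>|p|$, and using \eqref{eq:V} gives the next two corollaries.

\begin{corollary}[Phase Diagram]\label{cor:phase}
Let Assumption \ref{ass:tail} hold, let the tail index be $\beta\in[0,1]$, and let $\sigma\asymp n^p$ with $p\in\R$. The best high-probability rate of KCRR over $\mathcal F_\alpha$ is $n^{-\kappa(p)+o(1)}$, where
\[
\kappa(p)=
\begin{cases}
\dfrac{2\alpha}{3\alpha+d},&p\le-\dfrac{\alpha}{3\alpha+d},\\[3mm]
\dfrac{2\alpha(1+p)}{2\alpha+d},&-\dfrac{\alpha}{3\alpha+d}\le p\le0,\\[3mm]
\dfrac{2\alpha\,(1-(2-\beta)p)_+}{2\alpha+d},&p\ge0.
\end{cases}
\]
For $p<0$, no condition on the tails is needed.
\end{corollary}

\begin{corollary}[Sharpness]\label{cor:sharp}
Let $f^*=\fo$, let the noise have density \eqref{eq:lognoise}, and let $\sigma\asymp n^p$ with $p\in(0,1/2)$. With probability at least $1-1/n$,
\[
\|[\fh]_M-f^*\|_2^2\ge L^{-C}n^{-\frac{2\alpha(1-2p)}{2\alpha+d}}
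\qquad\text{for all }\lambda>0,\ \gamma\in(0,1],\ M\in[1,n^A].
\]
\end{corollary}

The minimax exponent for Cauchy noise is $2\alpha/(2\alpha+d)$ \citep{zhao}. By \eqref{eq:delta}, KCRR attains it within $\Sigma_n$ if and only if $\sigma=n^{o(1)}$. The two ways of missing this window have different consequences. A scale that is too large eventually rules out every polynomial rate. A scale that is too small, by any power of $n$, retains more than two thirds of the optimal exponent.

\subsection{Comparison with Existing Results}\label{sec:compare}

\subsubsection{Comparison with Rates for KCRR}

For $\alpha\le1$, Theorem 3.4 of \citet{wen} gives the exponent $2\alpha(1-2p)/((2\alpha+d)(1+q))$ for arbitrarily small $q>0$. Corollary \ref{cor:sharp} is an instance of their setting. Hence no better analysis, and no other choice of $\lambda$ and $\gamma$, can improve the factor $1-2p$ under their assumptions. For Cauchy noise, Theorem \ref{thm:upper} improves it to $1-p$, and Theorem \ref{thm:lower} shows that this is final. Their upper bound does hold in situations that ours does not cover, since it needs neither a design density nor a Lipschitz noise density.

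\subsubsection{Comparison with Other Lower Bounds}

The closest lower bound we know is that of \citet{fan}, who trace the effect of a large Huber parameter on ReLU networks under a moment bound. They take the worst case over a class of noise laws, and construct an inaccurate network with small empirical loss. Theorem \ref{thm:lower} fixes the law, applies to every exact minimizer, and includes vanishing scales. For the square loss, \citet{rakhlin} prove a lower bound for Laplace kernel interpolation that is uniform in the bandwidth, and \citet{sanz} bounds the bias and variance of Mat\'ern ridge regression from below across regularization levels. These estimators are linear in the responses. \citet{liu} obtain precise asymptotics for non-convex M-estimators of vector parameters, with the Cauchy loss as an example.

\subsubsection{Comparison with Cube-Root Asymptotics}

In the location model, the Cauchy M-estimator is called the myriad, and its limit as $\sigma\to0$ the mode-myriad \citep{gonzalez}. That Brownian increments and a quadratic drift lead to a cube-root rate goes back to \citet{chernoff} and \citet{kim}; \citet{seo} treat local estimators. Related non-standard rates for the losses $|t|^q$ with small $q$ are studied by \citet{arcones} and \citet{lai}. The plateau in Corollary \ref{cor:phase} comes from this classical mechanism. To our knowledge, its occurrence for KCRR, the location of the transition, and the impossibility of tuning it away are new.

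\section{Error Analysis}\label{sec:error}

This section states the ingredients of Theorem \ref{thm:lower}. Section \ref{sec:res} reduces a minimizer to local polynomials, and Sections \ref{sec:approx} and \ref{sec:sample} bound the approximation error and the sample error from below. Set
\[
m:=\lceil L^{12}\rceil,\qquad D:=L^{12d+3},\qquad\eta:=e^{-L^2}.
\]
We make no attempt to optimize powers of $L$. Let $\mathcal P_m$ be the polynomials of degree at most $m$ in each variable. For a dyadic number $\rho\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_\rho$ be the partition of $\X$ into cubes of side $\rho$. Write $\|f\|_Q:=\sup_Q|f|$, and call $f$ \emph{regular} on $Q$ if $\|f-P\|_Q\le2\eta$ for some $P\in\mathcal P_m$.

Let $\Omega$ be the event that the design points are $n^{-5}$-separated and that every axis-parallel cube $Q\subset\X$ of volume $|Q|\ge L^2/n$ contains between $cn|Q|$ and $Cn|Q|$ of them. Then $\mathbb P(\Omega)\ge1-1/(2n)$. Indeed, separation follows from a union bound over pairs. The counts follow from Chernoff's bound for the $O(n)$ dyadic cubes of volume at least $4^{-d}L^2/n$, since every cube contains one dyadic cube of comparable size and is covered by boundedly many.

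\subsection{The Resolution of a Minimizer}\label{sec:res}

To a minimizer $\fh$ we attach the data-dependent quantities
\begin{equation}\label{eq:omega}
\Lambda:=L^2\vee\log\|\fh\|_H,\qquad
\omega:=\Lambda\vee\frac{\sqrt\Lambda}{\gamma},\qquad
\rho:=\text{largest dyadic number}\le1\wedge\frac{L^9}{\omega}.
\end{equation}
One may think of $\omega$ as the highest frequency present in $\fh$.

\begin{proposition}[Resolution]\label{prop:res}
Suppose that $\Omega$ holds, $M\in[1,n^A]$, and $\fh$ is a minimizer of \eqref{eq:kcrr} with $\|[\fh]_M-\fo\|_2\le1/L$. Then $\gamma\ge n^{-2}$ and $\omega\le n^{1/d}L^6$. Moreover, $\fh$ is regular on all but a fraction $C/L$ of the cubes in $\mathcal Q_\rho$.
\end{proposition}

Discarding a few bad cubes is in the spirit of \citet{kovrijkine}. Here we control only the clipped function, so we work with $\log^+|\fh|$ in place of an $L_2$-norm. On a regular cube, an error at one point forces an error in mean square.

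\begin{lemma}\label{lem:sup}
Let $f^*\in\mathcal F_\alpha$ and $M\ge2\|f^*\|_\infty$. For any dyadic $\rho$ and any $f$ that is regular on $Q\in\mathcal Q_\rho$,
\[
\|[f]_M-f^*\|_Q^2\lesssim\frac{m^{2d}}{|Q|}\int_Q([f]_M-f^*)^2+\rho^{2\alpha}+\eta^2 .
\]
\end{lemma}

\subsection{Bounding the Approximation Error from Below}\label{sec:approx}

\begin{proposition}\label{prop:bias}
Let $\rho\ge n^{-2}$ be dyadic and $M>0$. If $f$ is regular on $Q\in\mathcal Q_\rho$, then
\[
\frac1{|Q|}\int_Q([f]_M-\fo)^2\ge L^{-C}\rho^{2\alpha}.
\]
\end{proposition}

\subsection{Bounding the Sample Error from Below}\label{sec:sample}

The sample error on a cube with about $N\ge1$ observations is described by
\[
s_\sigma(N):=
\begin{cases}(N\sigma)^{-1/2}\wedge N^{-1/3},&\sigma\le1,\\
\sqrt{V(\sigma)/N}\wedge1,&\sigma>1.\end{cases}
\]
Checking the cases $\sigma\ge N^{-1/3}$ and $\sigma<N^{-1/3}$ shows that
\begin{equation}\label{eq:fixed}
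v(s)=Ns^4\qquad\text{for }s=s_\sigma(N),\ \sigma\le1 .
\end{equation}
The rate \eqref{eq:delta} balances the two errors, in the sense that $\delta=\delta_n(\sigma)$ solves $s_\sigma(n\delta^{d/\alpha})=\delta$. Since $s_\sigma$ is nonincreasing,
\begin{equation}\label{eq:balance}
\rho^\alpha\vee s_\sigma(n\rho^d)\ge\delta_n(\sigma)\qquad\text{whenever }n\rho^d\ge1 .
\end{equation}

Suppose that $\Omega$ holds and $n\rho^d\ge2^dL^2$. For each $Q\in\mathcal Q_\rho$, the concentric cube of side $\rho/2$ then contains a design point. Let $x_Q$ be the one with the smallest index.

\begin{proposition}[Instability]\label{prop:unstable}
There are constants $c_0,C_0>0$ with the following property. Fix a design in $\Omega$, a scale $\sigma\in\Sigma_n$, and a dyadic $\rho$ with $N:=n\rho^d\ge2^dL^2$. There are numbers $r,t\in[L^{-C_0}s_\sigma(N),1/L]$, depending only on $(n,\rho,\sigma)$, such that the following holds. Let $Q\in\mathcal Q_\rho$, and let $g:Q\to[-1,1]$ be a fixed function with
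\begin{equation}\label{eq:core}
g(x)\ge1/2\qquad\text{for }|x-x_Q|\le\rho L^{-10}.
\end{equation}
Then, with probability at least $c_0$ over the noise,
\begin{equation}\label{eq:unstable}
\sup_{P\in\mathcal P_m,\ \|P-f^*\|_Q\le r}\ \sum_{X_i\in Q}
\bigl[\ell(Y_i-P(X_i)+tg(X_i))-\ell(Y_i-P(X_i))\bigr]\le-\frac1n .
\end{equation}
\end{proposition}

We call $Q$ \emph{unstable} if \eqref{eq:unstable} holds. This event involves neither $\lambda$ nor $M$, and it depends only on the noise variables in $Q$.

\section{Proofs}\label{sec:proofs}

We prove the lemmas on the loss, collect some tools, and then prove the main theorems and the results of Section \ref{sec:error}. A quantity is called \emph{negligible} if it is $O(n^Ce^{-L^2/2})$.

\subsection{Proofs Related to Section \ref{sec:setting}}

\begin{proof}[Proof of Lemma \ref{lem:cal}]
By Khintchine's representation of unimodal laws, $\epsilon$ is uniform on $[-W,W]$ given a random variable $W>0$. Using $\log(a/b)\ge(a-b)/a$, we get for $u\ge0$
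\[
G'(u)=\E\,\frac{\ell(u+W)-\ell(u-W)}{2W}\ge2u\,\E\,\frac{\sbar^2}{\sigma^2+(u+W)^2}.
\]
For $u\le3\sbar$, the last expectation is at least $\E(1+(3+W)^2)^{-1}>0$. As $G$ is even, the lower bounds follow.

For $\sigma\ge1$ we have $|\psi'|\le2$. For $\sigma<1$, write $G'(u)=\int\psi(z)p_\epsilon(z-u)\,dz$ and split the integral at $|z|=1$. We have $\int_{-1}^1|\psi|=2\log(1+\sigma^{-2})\lesssim L$, and $p_\epsilon$ is Lipschitz, so the inner part is $CL$-Lipschitz in $u$. For $|z|>1$ we have $|\psi|\le2$, and $p_\epsilon$ has total variation $2p_\epsilon(0)$, so the outer part is $4p_\epsilon(0)$-Lipschitz. Finally, $G(0)=G'(0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inc}]
(a) The map $z\mapsto\sqrt{\sigma^2+z^2}$ is $1$-Lipschitz and at least $\sigma$. Hence $|\ell(a)-\ell(b)|\le2\log(1+u/\sigma)\lesssim L(1\wedge u/\sigma)=Lv(u)/u$. The second moment is at most $p_\epsilon(0)\int(\ell(z+u)-\ell(z))^2dz$. This integral is at most $u^2\int\psi^2=2\pi u^2/\sigma$. It is also at most $4\int\log^2|1+u/z|\,dz=Cu$, because adding $\sigma^2$ to numerator and denominator moves a ratio towards one.

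(b) Fix $a_0\in(0,1]$ with $p_\epsilon\ge p_\epsilon(0)/2$ on $[0,2a_0]$, and put $a=a_0(\sigma\vee u)$. On $[a,2a+u]$ we have $\psi\gtrsim1/a$. The event $\epsilon\in[a,2a]$ therefore contributes at least $ca(u/a)^2\gtrsim v(u)$ to the second moment. The squared mean is $G(u)^2\lesssim L^2u^4\le L^{-2}v(u)$.
\end{proof}

\subsection{Auxiliary Results}

The functions
\begin{equation}\label{eq:onb}
\bigl(\nu!\,(\gamma^2/2)^{|\nu|}\bigr)^{-1/2}x^\nu e^{-|x|^2/\gamma^2},\qquad\nu\in\mathbb N_0^d,
\end{equation}
form an orthonormal basis of $H$, and restriction from $\R^d$ to $\X$ is an isometry \citep[Theorem 4.42 and Corollary 4.43]{steinwart}. In particular, the norm is translation invariant. By the Cauchy--Schwarz inequality, every $f\in H$ is entire, with
\begin{equation}\label{eq:entire}
|f(z)|\le\|f\|_H\exp(2|\operatorname{Im}z|^2/\gamma^2),\qquad z\in\mathbb C^d .
\end{equation}
We also use two classical inequalities for a polynomial $P$ of degree $J$ in one variable. Markov's inequality states that $\sup_I|P'|\le2J^2|I|^{-1}\sup_I|P|$ on any interval $I$. Bernstein's growth lemma gives $|P(z)|\le(1+\sqrt2)^J\sup_{[-1,1]}|P|$ for complex $|z|\le1$.

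\begin{lemma}[Norms]\label{lem:norm}
Let $J\ge1$ be an integer and $g(x)=k_\gamma(x,x_0)T(x-x_0)$.
\begin{itemize}
\item[(1)] If $T$ is a real trigonometric polynomial with frequencies $\xi\in2\mathbb Z^d$, $|\xi|\le2J$, then $\|g\|_H\le(2J+1)^de^{\gamma^2J^2}\sup_{\R^d}|T|$.
\item[(2)] If $T$ is a polynomial of total degree at most $2J$, then $\|g\|_H\le(CJ)^J\sup_{[-1,1]^d}|T|$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $x_0=0$. By \eqref{eq:onb}, the norm of $e^{i\xi\cdot x}e^{-|x|^2/\gamma^2}$ in the complexification of $H$ is $e^{\gamma^2|\xi|^2/4}$. Fourier coefficients are bounded by $\sup|T|$, which gives (1). In (2), Bernstein's lemma in each variable and Cauchy's estimate bound each of the at most $(2J+1)^d$ coefficients by $C^J\sup|T|$. Since $\gamma\le1$, each $x^\nu e^{-|x|^2/\gamma^2}$ has norm at most $\sqrt{\nu!}\le(2J)^J$.
\end{proof}

Corresponding to these two types, put $q_1(x):=d^{-1}\sum_j\sin^2x_j$ and $q_2(x):=|x|^2/d$. On $[-1,1]^d$, both lie between $|x|^2/(2d)$ and $|x|^2/d$.

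\begin{lemma}[Bumps]\label{lem:bump}
For an integer $J\ge1$ and $w\in(0,1]$, there is a polynomial $\Pi$ of degree $J$, with $\Pi(0)=1$ and $|\Pi|\le1$ on $[0,1]$, such that $b^a_{J,w}:=\Pi\circ q_a$, $a\in\{1,2\}$, satisfies on $[-1,1]^d$
\[
b^a_{J,w}(x)\ge1-2J^2|x|^2,\qquad\text{and}\qquad|b^a_{J,w}(x)|\le2e^{-Jw/\sqrt d}\ \text{ if }|x|\ge w .
\]
\end{lemma}

\begin{proof}
Let $\tau=w^2/(2d)$, let $T_J$ be the Chebyshev polynomial, and set $\Pi(y)=T_J(\frac{1+\tau-2y}{1-\tau})/T_J(\frac{1+\tau}{1-\tau})$. The denominator is at least $\frac12(\frac{1+\sqrt\tau}{1-\sqrt\tau})^J\ge\frac12e^{2J\sqrt\tau}$, and the numerator is bounded by one on $[\tau,1]$. The lower bound follows from Markov's inequality.
\end{proof}

\begin{lemma}[Local Polynomials]\label{lem:taylor}
Let $Q$ have side $\rho$. Suppose that an entire function $F$, real on $\R^d$, is bounded by $\exp(L^{11})$ on the polydisc of radius $\rho$ about the center of $Q$. Then $\|F-P\|_Q\le\eta$ for some $P\in\mathcal P_m$.
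\end{lemma}

\begin{proof}
By Cauchy's estimate, the Taylor term of index $\nu$ is at most $\exp(L^{11})2^{-|\nu|}$ on $Q$. The terms outside $\mathcal P_m$ sum to at most $C\exp(L^{11})2^{-m}\le\eta$.
\end{proof}

\begin{lemma}[Deviations]\label{lem:dev}
Let $Z_i$ be at most $n$ independent random variables. Let $(h_P)$ be a family of bounded functions, indexed by a subset of $\{P\in\mathcal P_m:\|P\|_Q\le e^{L^2}\}$, with $\|h_P-h_{P'}\|_\infty\le2n^A\|P-P'\|_Q$. With probability at least $1-2e^{-D}$, for all $P$ and up to a negligible term,
\[
\Bigl|\sum_i\bigl(h_P(Z_i)-\E h_P(Z_i)\bigr)\Bigr|\lesssim\Bigl(D\sum_i\E h_P(Z_i)^2\Bigr)^{1/2}+D\|h_P\|_\infty .
\]
\end{lemma}

\begin{proof}
The index set has an $\eta$-net of size at most $(3e^{2L^2})^{(m+1)^d}\le e^D$. Apply Bernstein's concentration inequality, with failure probability $2e^{-2D}$, to each point of the net. Passing from the net to any $P$ changes both sides negligibly.
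\end{proof}

\subsection{Proofs Related to Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{Step 1: the event.} Condition on a design in $\Omega$. Consider all tuples $(\sigma',\gamma',\rho,b)$ of the following form.
\begin{itemize}
\item The numbers $\sigma'\in\Sigma_n$ and $\gamma'\in[n^{-2},1]$ are integer multiples of $n^{-2A-6}$.
\item The number $\rho\le L^{-2}$ is dyadic, with $n\rho^d\ge2^dL^2$.
\item Either $b\equiv1$, or $b=b^a_{J,\rho/4}$ with $a\in\{1,2\}$ and $J\le n^2$.
\item The functions $k_{\gamma'}(\cdot,x_Q)b(\cdot-x_Q)$, $Q\in\mathcal Q_\rho$, satisfy \eqref{eq:core}.
\end{itemize}
For each tuple, apply Proposition \ref{prop:unstable} at scale $\sigma'$ to these functions. The events \eqref{eq:unstable} are independent over the at least $L^2$ cubes. By Hoeffding's inequality, a fraction at least $c_0/2$ of the cubes is unstable, except with probability $e^{-cL^2}$. There are at most $n^C$ tuples. Hence, with probability at least $1-1/n$, the event $\Omega$ holds and this conclusion is true for every tuple. The rest of the proof is deterministic.

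\textit{Step 2: large cubes.} Fix $\sigma,\lambda,\gamma,M$ and a minimizer $\fh$. Since $\delta_n\le1$, we may assume that $\|[\fh]_M-\fo\|_2\le1/L$. Define $\Lambda,\omega,\rho$ by \eqref{eq:omega}, and let $N=n\rho^d$. Proposition \ref{prop:res} gives $\gamma\ge n^{-2}$ and $N\gtrsim L^{3d}$. Together with Proposition \ref{prop:bias}, it also gives
\begin{equation}\label{eq:biasfinal}
\|[\fh]_M-\fo\|_2\ge L^{-C}\rho^\alpha .
\end{equation}
Put $C_1=2\alpha\vee(C_0+1)$. If $\rho^\alpha\ge L^{-C_1}s_\sigma(N)$, then \eqref{eq:balance} finishes the proof. Assume therefore that
\begin{equation}\label{eq:small}
\rho^\alpha<L^{-C_1}s_\sigma(N).
\end{equation}
Then $\rho\le L^{-2}$, and consequently $L^9/(2\omega)<\rho\le L^9/\omega$.

\textit{Step 3: a direction of perturbation.} For $Q\in\mathcal Q_\rho$ let $g=k_\gamma(\cdot,x_Q)b(\cdot-x_Q)$, with $b$ chosen as follows. Note that points of $\X\setminus Q$ are at distance at least $\rho/4$ from $x_Q$.

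If $\|\fh\|_H\le e^{L^2}$, take $b\equiv1$. Here $\Lambda=L^2$ and $\omega\le L^2/\gamma$, so $\rho/(4\gamma)\ge L^7/8$. Thus $|g|\le\eta$ on $\X\setminus Q$.

If $\|\fh\|_H>e^{L^2}$, take $b=b^a_{J,\rho/4}$ with $J=\lceil\omega/L^2\rceil\le2\omega/L^2\le n^2$. Then $J\rho/4\ge L^7/8$, so again $|g|\le\eta$ on $\X\setminus Q$. If $\omega=\sqrt\Lambda/\gamma$, we choose $a=1$ and note that $\gamma^2J^2\le4\Lambda/L^4$. Otherwise $\omega=\Lambda$; we choose $a=2$ and note that $J\log(CJ)\lesssim\Lambda/L$. Either way, Lemma \ref{lem:norm} gives
\begin{equation}\label{eq:free}
\|g\|_H\le e^{\Lambda/2}\le e^{-L^2/2}\|\fh\|_H .
\end{equation}

In both cases $g$ satisfies \eqref{eq:core}, because $\rho L^{-10}\le1/(L\omega)$, $\gamma\ge1/\omega$ and $J\le\omega$. Round $\sigma$ and $\gamma$ up to grid values $\sigma'$ and $\gamma'$. Increasing the bandwidth preserves \eqref{eq:core}, so $(\sigma',\gamma',\rho,b)$ is one of the tuples in Step 1. Let $r,t$ be its associated numbers. We have $\sigma\le\sigma'\le2\sigma$, and $\sigma'\le1$ if $\sigma\le1$. Since $V$ is increasing, it follows that $r\gtrsim L^{-C_0}s_\sigma(N)$.

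\textit{Step 4: the minimizer errs on every regular unstable cube.} Let $Q$ be such a cube, and suppose that $\|\fh-\fo\|_Q\le r/2$. We show that $\fh-tg$ has a smaller objective \eqref{eq:obj} than $\fh$.

Consider first the penalty. If $b\equiv1$, the reproducing property and $\fh(x_Q)\ge b_0-r/2\ge t/2$ give
\[
\|\fh-tg\|_H^2-\|\fh\|_H^2=-2t\fh(x_Q)+t^2\le0 .
\]
Otherwise, \eqref{eq:free} shows that the penalty increases by at most $3e^{-L^2/2}n\mu\|\fh\|_H^2$, which is negligible by \eqref{eq:pen}.

The loss terms with $X_i\notin Q$ change negligibly, by \eqref{eq:psi}. On $Q$, both $\fh$ and $\fh-tg$ take values in $[-1,1]$, so clipping is inactive. By regularity we may replace $\fh$ on $Q$, at negligible cost, by some $P\in\mathcal P_m$ with $\|P-\fo\|_Q\le r$. Moreover, $|\partial_\sigma\psi|\le2n^{2A}$ for $\sigma\ne1$, and $|\partial_\gamma k_\gamma|\le1/\gamma\le n^2$. Replacing $(\sigma,\gamma)$ by $(\sigma',\gamma')$ thus changes the sum of the loss differences by $O(n^{-3})$. By \eqref{eq:unstable}, the objective decreases by at least $1/(2n)$, a contradiction.

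\textit{Step 5: conclusion.} On each regular unstable cube we therefore have $\|\fh-\fo\|_Q>r/2$. As $M\ge1$ and $|\fo|\le1/2$, also $\|[\fh]_M-\fo\|_Q\ge r/2$. By \eqref{eq:small}, $\rho^\alpha+\eta\lesssim r/L$. Lemma \ref{lem:sup} then gives $\int_Q([\fh]_M-\fo)^2\gtrsim|Q|m^{-2d}r^2$. These cubes make up a fraction at least $c_0/2-C/L$ of $\mathcal Q_\rho$, so
\[
\|[\fh]_M-\fo\|_2\ge L^{-C}s_\sigma(N).
\]
Combining this with \eqref{eq:biasfinal} and \eqref{eq:balance} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\delta=\delta_n(\sigma)=\gamma^\alpha$ and $N=n\gamma^d$. Then $\mu=\gamma^d\delta^2$, $s_\sigma(N)=\delta$, $N\gtrsim n^{2\alpha/(3\alpha+d)}$ and $\delta\gtrsim n^{-1/2}$.

We approximate $f^*$ by a convolution, as in \citet{eberts}. Let $\chi$ be a smooth compactly supported function equal to one on $\X$. Let $\phi$ have a smooth, real, even Fourier transform that is supported in the unit ball and equals one near zero. Put $f_0=(\chi f^*)*\gamma^{-d}\phi(\cdot/\gamma)$. All moments of $\phi$ of positive order vanish, so $\|f_0-f^*\|_\X\lesssim\gamma^\alpha$. The Fourier transform $\mathfrak Ff_0$ is supported in $\{|\xi|\le1/\gamma\}$, so
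\[
\|f_0\|_H^2\asymp\gamma^{-d}\int|\mathfrak Ff_0(\xi)|^2e^{\gamma^2|\xi|^2/4}d\xi\lesssim\gamma^{-d}.
\]
Hence $\mu\|f_0\|_H^2\lesssim\delta^2$.

Let $\rho\in(\gamma/2,\gamma]$ be dyadic. By \eqref{eq:pen}, both $\fh$ and $f_0$ have $H$-norm at most $n^C$. By \eqref{eq:entire} and Lemma \ref{lem:taylor}, they are regular on every $Q\in\mathcal Q_\rho$. For each $Q$, apply Lemma \ref{lem:dev} to
\[
h_P(x,y)=\mathbf 1_Q(x)\bigl[\ell(y-[P]_M(x))-\ell(y-f^*(x))\bigr].
\]
All these bounds hold together with probability at least $1-1/n$. Put $u=\|[P]_M-f^*\|_Q\le3\sbar$. If $\sigma\le1$, then \eqref{eq:fixed} gives $v(u\vee\delta)\le N\delta^2(u\vee\delta)^2$. Lemma \ref{lem:inc}(a) therefore yields
\[
n\E h_P^2\lesssim N^2\delta^2(u+\delta)^2,\qquad\|h_P\|_\infty\lesssim LN\delta^2(u+\delta).
\]
If $\sigma>1$, then $|\psi'|\le2$, $|\psi|\le\sigma$ and $\sigma\lesssim V(\sigma)=N\delta^2$ yield
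\[
n\E h_P^2\lesssim N^2\delta^2u^2+Nu^4,\qquad\|h_P\|_\infty\lesssim N\delta^2u .
\]

For $f\in\{\fh,f_0\}$, let $\Delta(f)$ be the absolute difference between $n^{-1}\sum_i[\ell(Y_i-[f]_M(X_i))-\ell(\epsilon_i)]$ and $\int G([f]_M-f^*)\,dP_X$. Let $U^2$ be the average of $\|[f]_M-f^*\|_Q^2$ over the cubes. Summing over the $\asymp n/N$ cubes gives
\[
\Delta(f)\lesssim DL\,\delta(U+\delta)+\sqrt{D/N}\,U^2 .
\]
By Lemma \ref{lem:sup}, $U^2\lesssim m^{2d}\|[f]_M-f^*\|_2^2+\delta^2$. Now let $\mathcal E=\|[\fh]_M-f^*\|_2$. Comparing $\fh$ with $f_0$ in \eqref{eq:obj} and using Lemma \ref{lem:cal}, we obtain
\[
\mathcal E^2\lesssim L\delta^2+\Delta(f_0)+\Delta(\fh)\le L^C\delta^2+L^C\delta\,\mathcal E+L^CN^{-1/2}\mathcal E^2 .
\]
Since $N$ is at least a fixed power of $n$, the last term can be absorbed, and $\mathcal E\le L^C\delta$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:error}}

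\subsubsection{Proofs Related to Section \ref{sec:res}}

\begin{proof}[Proof of Proposition \ref{prop:res}]
\textit{Step 1: the cost of interpolation.} Let $w=(L^2/n)^{1/d}$, $J=\lceil n^{1/d}L^4\rceil$ and $I_i=\{j\ne i:|X_j-X_i|<w\}$. On $\Omega$ we have $|I_i|\lesssim L^2$. For a type $a\in\{1,2\}$, define
\[
\phi_i(x)=k_\gamma(x,X_i)\,b^a_{J,w}(x-X_i)\prod_{j\in I_i}\frac{q_a(x-X_j)}{q_a(X_i-X_j)}.
\]
By separation, the product is at most $e^{CL^3}$, on $\R^d$ if $a=1$ and on $X_i+[-1,1]^d$ if $a=2$. We have $\phi_i(X_i)=1$, and $\phi_i(X_j)=0$ for $j\in I_i$. For all other $j$, Lemma \ref{lem:bump} gives $|\phi_i(X_j)|\le e^{CL^3-cL^4}\le1/(2n)$. The interpolation matrix therefore has an inverse of $\ell_\infty$-operator norm at most two.

Apply Lemma \ref{lem:norm}, with $2J$ in place of $J$, to the better of the two types. It follows that any values $y_1,\dots,y_n$ at the design points are interpolated by a function of $H$-norm at most $R\max_i|y_i|$, where
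\[
\log R\lesssim L^3+\min\{\gamma^2J^2,JL\}.
\]
An interpolant of the values $[\fh]_M(X_i)$ has the same empirical risk as $\fh$. Hence $\|\fh\|_H\le RM$.

\textit{Step 2: the bounds on $\gamma$ and $\omega$.} Suppose that $\gamma\le n^{-1/d}L^{-4}$, so that $\log R\lesssim L^3$. Outside a set of volume $n(2\gamma L^2)^d=o(1)$, every $x\in\X$ is at distance at least $\gamma L^2$ from the design. For such $x$, interpolate the values $k_\gamma(X_i,x)$ by a function $g$ with $\|g\|_H\le Re^{-L^4}$. The function $k_\gamma(\cdot,x)-g$ vanishes on the design, so it is orthogonal to $\fh$. Thus
\[
|\fh(x)|=|\langle\fh,g\rangle_H|\le R^2Me^{-L^4}=o(1).
\]
Since $\fo\ge b_0$, this contradicts $\|[\fh]_M-\fo\|_2\le1/L$. So $\gamma>n^{-1/d}L^{-4}\ge n^{-2}$. Step 1 now gives $\Lambda\lesssim JL$ and $\sqrt\Lambda/\gamma\lesssim L^{3/2}/\gamma+J$. Hence $\omega\le n^{1/d}L^6$, and in particular $\rho\ge n^{-2}$.

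\textit{Step 3: a global polynomial.} Let $y=\Lambda/\omega=1\wedge\gamma\sqrt\Lambda\in[n^{-2},1]$. The Bernstein ellipse of $[0,1]$ with parameter $e^y$ lies in $\{|\operatorname{Im}z|\le y\}$. By \eqref{eq:entire}, $|\fh|\le e^{(2d+1)\Lambda}$ on the product of $d$ such ellipses. By Cauchy's formula, the tensor Chebyshev coefficient of $\fh$ of index $\nu$ is at most $2^de^{(2d+1)\Lambda-y|\nu|}$. Truncate the series at degree $K=\lceil(2d+3)\omega\rceil$ in each variable. This gives a polynomial $F$ with
\[
\|\fh-F\|_\X\lesssim y^{-d}e^{-2\Lambda}=o(\eta),\qquad K\rho\lesssim L^9 .
\]

\textit{Step 4: local growth.} Let $\Phi$ be continuous and subharmonic on $\mathbb C$, with $\Phi(z)\le K\log^+|z|+O(1)$. The Riesz--Hadamard representation \citep[Chapter 4]{hayman} gives $\Phi(z)=\text{const}+\int(\log|z-\zeta|-\log^+|\zeta|)\,d\mathfrak m(\zeta)$, for a positive measure $\mathfrak m$ of mass at most $K$. Therefore
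\begin{equation}\label{eq:subh}
\int_0^1\Bigl(\sup_{|z|\le2\rho}\Phi(x+z)-\Phi(x)\Bigr)dx
\le\iint_0^1\log\Bigl(1+\frac{2\rho}{|x-\operatorname{Re}\zeta|}\Bigr)dx\,d\mathfrak m(\zeta)
\lesssim K\rho\log\frac e\rho\lesssim L^{10}.
\end{equation}
On $\mathbb C^d$, define $\Phi_0=\log^+|F|$ and $\Phi_j(x)=\sup_{|z|\le2\rho}\Phi_{j-1}(x+z\mathbf e_j)$ for $j=1,\dots,d$, where $\mathbf e_j$ is the $j$-th unit vector. Each $\Phi_j$ is continuous, and in each variable it is subharmonic with the growth above. Apply \eqref{eq:subh} to $\Phi_{j-1}$ in the $j$-th variable, integrate over the other variables, and sum over $j$. This gives $\int_\X(\Phi_d-\Phi_0)\lesssim L^{10}$. As $\Phi_d\ge\Phi_0$, the set where $\Phi_d-\Phi_0>L^{11}$ has volume $O(1/L)$.

If $\Phi_0(x)>0$, then $|\fh(x)|\ge1-\eta$, and so $|[\fh]_M(x)-\fo(x)|\ge1/4$. Such points occupy volume $O(L^{-2})$. Hence all but a fraction $O(1/L)$ of the cubes contain a point $x$ with $\Phi_d(x)\le L^{11}$. The polydisc of radius $2\rho$ about $x$ contains the polydisc of radius $\rho$ about the center of the cube. Lemma \ref{lem:taylor}, applied to $F$, shows that $\fh$ is regular on this cube.
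\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sup}]
By regularity and Taylor's theorem, there is $P\in\mathcal P_m$ with $\|f-f^*-P\|_Q\le a:=C(\rho^\alpha+\eta)$. Let $S=\|P\|_Q$ and $u=\|[f]_M-f^*\|_Q$. If $S\le4a$, then $u\le5a$. Otherwise $u\le\min\{5S/4,3M/2\}$. By Markov's inequality, $|P|\ge S/2$ on a subcube of side $\rho/(4dm^2)$. On this subcube,
\[
|[f]_M-f^*|\ge\min\{|f-f^*|,M/2\}\ge\min\{S/4,M/2\}\ge u/5 .
\]
Integrating over it gives the claim.
\end{proof}

\subsubsection{Proofs Related to Section \ref{sec:approx}}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Since $\eta$ is negligible, we may assume that $f\in\mathcal P_m$. Fix $x_2,\dots,x_d$, and let $y=x_1$ range over the edge $I$ of $Q$. Then $[f]_M$ is piecewise polynomial of degree at most $m$, with at most $2m$ breakpoints.

Put $K=m+1$, and let $j$ be the least integer with $2^{-j}\le\rho/(100K^2)$, so that $j\lesssim L$. Let $\nabla\phi(y)=\frac12(\phi(y)-\phi(y+2^{-j}))$. The operator $\nabla^K$ annihilates constants and $\cos(2^i\pi y)$ for $i>j$, and it fixes $\cos(2^j\pi y)$. For $i<j$, it multiplies the amplitude by $\sin^K(2^{i-j-1}\pi)\le2^{-K(j-i)/2}$. With $a_j=b_0j^{-2}2^{-j\alpha}$, it follows that, uniformly in $y$,
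\[
\nabla^K\fo(y)=a_j\bigl(\cos(2^j\pi y)+o(1)\bigr).
\]
So $|\nabla^K\fo|\ge a_j/4$ on at least two thirds of $I$.

The points $y$ for which $[y,y+K2^{-j}]$ meets a breakpoint or leaves $I$ have measure at most $2K^22^{-j}\le\rho/50$. At all other points $\nabla^K[f]_M=0$. Thus $|\nabla^K(\fo-[f]_M)|\ge a_j/4$ on a set of measure at least $\rho/2$, on which $\nabla^K$ uses only values in $I$. The absolute coefficients of $\nabla^K$ sum to one, so Jensen's inequality gives $\int_I(\fo-[f]_M)^2\ge\rho a_j^2/32$. Finally, $a_j\gtrsim L^{-2}(\rho/m^2)^\alpha$. Integrate over $x_2,\dots,x_d$.
\end{proof}

\subsubsection{Proofs Related to Section \ref{sec:sample}}

\begin{proof}[Proof of Proposition \ref{prop:unstable}]
Write $s=s_\sigma(N)$, $g_i=g(X_i)$ and $\theta=L^{-10d-3}$. All sums run over the at most $CN$ points $X_i\in Q$. Let $I=\{i:g_i\ge1/2\}$ and $n_0=|I|$. Then $n_0\ge1\vee\theta N$. Indeed, $x_Q$ is a design point. If $\theta N>1$, the ball in \eqref{eq:core} contains at least $cNL^{-10d}\ge\theta N$ design points, by $\Omega$.

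Denote the sum in \eqref{eq:unstable} by $S(P)$, and put $N_0=(DL^4\theta^{-2})^3$. In the first two cases we use $Z=\sum g_i\psi(\epsilon_i)$. Given the magnitudes $|\epsilon_i|$, this is a Rademacher sum, so its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality and symmetry,
\begin{equation}\label{eq:pz}
\mathbb P\Bigl(Z\le-\tfrac14\bigl(\textstyle\sum_{i\in I}\psi(\epsilon_i)^2\bigr)^{1/2}\ \Big|\ (|\epsilon_i|)_i\Bigr)\ge\frac3{32}.
\end{equation}

\textit{Case 1: $\sigma>1$.} Write $V=V(\sigma)$ and $W=\sum_{i\in I}\psi(\epsilon_i)^2$. If $n_0\ge\sigma$, then $n_0V\gtrsim\sigma^2$, and $\E W^2\le(n_0V)^2+n_0\sigma^2V\lesssim(\E W)^2$. Hence $W\ge n_0V/2$ with probability at least $c$. If $n_0<\sigma$, Assumption \ref{ass:tail} shows that, with probability at least $c$, some $i\in I$ has $|\epsilon_i|\in[n_0/2,n_0]$. Then $W\ge n_0^2/4$ by \eqref{eq:psi}. In either situation, \eqref{eq:pz} gives $Z\le-c\theta Ns$ with probability at least $c$.

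Take $r=t=\theta s/L$. Since $|\psi'|\le2$, on this event every admissible $P$ satisfies
\[
S(P)\le tZ+CNt(r+t)\le-c\theta^2Ns^2/L .
\]
This is below $-1/n$, because $Ns^2=N\wedge V\gtrsim1$.

\textit{Case 2: $\sigma\le1$ and $N\le N_0$.} Take $\tau=1/(LN_0)$ and $r=t=\tau^3$. By \eqref{eq:psi}, $|\psi(\epsilon)|\ge c$ with probability at least $c$. Since $I$ is nonempty, \eqref{eq:pz} gives $Z\le-c$ with probability at least $c$. Except with probability $O(\tau N_0)=O(1/L)$, all the $|\epsilon_i|$ are at least $3\tau$. Then $|\psi'|\le2\tau^{-2}$ within distance $r+t$ of every $\epsilon_i$. On the intersection of these events,
\[
S(P)\le tZ+CN_0t^2\tau^{-2}=t(Z+C/L)\le-ct\le-1/n .
\]

\textit{Case 3: $\sigma\le1$ and $N>N_0$.} Here $t$ may be much larger than $\sigma$, so we cannot linearize the loss. Take
\[
t=\frac{\theta s}{L^2},\qquad r=\frac{\theta^4s}{DL^6},\qquad\text{and note that}\qquad s\le N_0^{-1/3}=\frac{\theta^2}{DL^4}.
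\]
Consider first $T=\sum[\ell(\epsilon_i+tg_i)-\ell(\epsilon_i)]$, and let $B$ be its standard deviation. Lemma \ref{lem:inc}(b) and \eqref{eq:fixed} give $B^2\gtrsim\theta Nv(t/2)\gtrsim\theta N(t/s)^2v(s)=\theta N^2t^2s^2$. Hence
\[
B\gtrsim\theta Nts=\theta^2Ns^2/L^2 .
\]
By Lemma \ref{lem:cal}, $\E T\lesssim NLt^2\lesssim B/L$. By Lemma \ref{lem:inc}(a), each summand is bounded in absolute value by $CLv(s)/s=CLNs^3\lesssim B/L$. The Berry--Esseen theorem for independent summands now gives $\mathbb P(T\le-B/2)\ge1/7$.

Next, write $u=P-f^*$. Then $S(P)-T=\sum h_P(X_i,\epsilon_i)$, where
\[
h_P(x,z)=\bigl[\ell(z+tg(x)-u(x))-\ell(z+tg(x))\bigr]-\bigl[\ell(z-u(x))-\ell(z)\bigr].
\]
The mean of $h_P(x,\epsilon)$ is a mixed second difference of $G$, so it is $O(Ltr)$ by Lemma \ref{lem:cal}. Lemma \ref{lem:inc}(a) and \eqref{eq:fixed} give
\[
\E h_P(x,\epsilon)^2\lesssim v(r)\le(r/s)Ns^4,\qquad\|h_P\|_\infty\lesssim LNs^3 .
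\]
By Lemma \ref{lem:dev}, with probability at least $1-2e^{-D}$, every admissible $P$ satisfies
\[
|S(P)-T|\lesssim NLtr+Ns^2\sqrt{Dr/s}+DLNs^3\lesssim\theta^2Ns^2/L^3\lesssim B/L .
\]
The negligible term has been absorbed, since $Ns^2=\sigma^{-1}\wedge N^{1/3}\ge1$. Thus $\sup_PS(P)\le-B/4\le-1/n$ with probability at least $1/8$.

In all three cases, $r$ and $t$ lie in $[L^{-C_0}s,1/L]$ for a constant $C_0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how the scale of the Cauchy loss limits the accuracy of KCRR. A large scale divides the sample size by the variance of the score. Under a logarithmic moment alone, this is essentially as costly as the bound of \citet{wen} allows. A small scale multiplies the sample size by $\sigma$, until cube-root behavior halts the deterioration at $n^{-2\alpha/(3\alpha+d)}$. No choice of bandwidth or regularization removes either effect. Our bounds match only up to logarithmic factors, and they concern global minimizers. They do not describe the stationary points found by iteratively reweighted least squares, or large scales when the noise has a finite mean.

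\begin{thebibliography}{99}

\bibitem[Arcones(1994)]{arcones}
M.~A. Arcones. Distributional convergence of M-estimators under unusual rates. \emph{Statistics \& Probability Letters}, 21:271--280, 1994.

\bibitem[Chernoff(1964)]{chernoff}
H.~Chernoff. Estimation of the mode. \emph{Annals of the Institute of Statistical Mathematics}, 16:31--41, 1964.

\bibitem[Eberts and Steinwart(2013)]{eberts}
M.~Eberts and I.~Steinwart. Optimal regression rates for SVMs using Gaussian kernels. \emph{Electronic Journal of Statistics}, 7:1--42, 2013.

\bibitem[Fan et~al.(2022)]{fan}
J.~Fan, Y.~Gu, and W.-X. Zhou. How do noise tails impact on deep ReLU networks? arXiv:2203.10418, 2022.

\bibitem[Gonzalez and Arce(2001)]{gonzalez}
J.~G. Gonzalez and G.~R. Arce. Optimality of the myriad filter in practical impulsive-noise environments. \emph{IEEE Transactions on Signal Processing}, 49:438--441, 2001.

\bibitem[Han and Wellner(2019)]{han}
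Q.~Han and J.~A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{The Annals of Statistics}, 47:2286--2319, 2019.

\bibitem[Hayman and Kennedy(1976)]{hayman}
W.~K. Hayman and P.~B. Kennedy. \emph{Subharmonic Functions}, Volume 1. Academic Press, 1976.

\bibitem[Kim and Pollard(1990)]{kim}
J.~Kim and D.~Pollard. Cube root asymptotics. \emph{The Annals of Statistics}, 18:191--219, 1990.

\bibitem[Kovrijkine(2001)]{kovrijkine}
O.~Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proceedings of the American Mathematical Society}, 129:3037--3047, 2001.

\bibitem[Lai and Lee(2005)]{lai}
P.~Y. Lai and S.~M.~S. Lee. An overview of asymptotic properties of $L_p$ regression under general classes of error distributions. \emph{Journal of the American Statistical Association}, 100:446--458, 2005.

\bibitem[Liu et~al.(2026)]{liu}
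S.~X. Liu, T.~Adhikari, and P.~Pandit. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798, 2026.

\bibitem[Rakhlin and Zhai(2018)]{rakhlin}
A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. arXiv:1812.11167, 2018.

\bibitem[Sanz-Alonso(2026)]{sanz}
D.~Sanz-Alonso. Non-asymptotic analysis of Mat\'ern regression: The roles of target and kernel lengthscales. arXiv:2608.22553, 2026.

\bibitem[Seo and Otsu(2018)]{seo}
M.~H. Seo and T.~Otsu. Local M-estimation with discontinuous criterion for dependent and limited observations. \emph{The Annals of Statistics}, 46:344--369, 2018.

\bibitem[Steinwart and Christmann(2008)]{steinwart}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Wen et~al.(2025)]{wen}
H.~Wen, A.~Betken, and W.~Koolen. On the robustness of kernel ridge regression using the Cauchy loss function. arXiv:2503.20120, 2025.

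\bibitem[Zhao and Yang(2023)]{zhao}
B.~Zhao and Y.~Yang. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399, 2023.

\end{thebibliography}
\end{document}
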